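# Sample complexity of policy search with unbounded computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulations are needed to select a nearly best policy from a parameterized class, when the policy, the dynamics and the rewards are given as programs over the reals. Bartlett and Tewari gave a bound for finitely many parameters and bounded worst-case running time. We remove both restrictions. Assuming only that the programs halt with probability one, we bound the estimation errors of all policies simultaneously, in terms of the distribution of the running time and of the parameters read. In particular, the Bartlett–Tewari bound remains true, with a logarithmic factor to spare, when worst-case time is replaced by average time. Minimax lower bounds show that our sample sizes are optimal up to constant factors, including their logarithms.

## 1 Introduction

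When a Markov decision process (MDP) is too large to solve exactly, a common approach is to tune a parameterized policy on a simulator. One draws $n$ scenarios, each consisting of an initial state and the random numbers the simulator will consume, and selects a policy that does well on them. Because all policies are tested on the same scenarios, the selected policy may overfit. The sample complexity problem asks how large $n$ must be to prevent this.

Kearns, Mansour and Ng [11] treated finite action spaces, and Ng and Jordan [13] treated continuous ones under a Lipschitz condition. Bartlett and Tewari [4] replaced continuity by a computational hypothesis: there are $d$ parameters, and each call to the policy, the dynamics or the reward takes at most $\tau$ arithmetic operations. Let rewards lie in $[0,R]$, let $\gamma$ be the discount factor and $\epsilon$ the target regret, and put
$$h=\frac1{1-\gamma},\qquad \alpha=\frac{\epsilon}{Rh}.$$
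Their Theorem 1 shows that $O(d\tau h\,\alpha^{-2}\log^2(1/\alpha))$ scenarios suffice. The proof bounds a pseudodimension by the method of Goldberg and Jerrum [10]. Later refinements and applications of that method, such as [3, 14], also use worst-case complexity.

Many simulators have no worst-case time bound. They use rejection sampling, loop over a population of random size, or refine a numerical solution until a test is passed. We will see a simple MDP that no bounded-time program can simulate. One remedy is to cap the running time, as is done in algorithm configuration [2]. But if $\tau$ is only the average cost of a step, a run must be allowed about $\tau h/\alpha$ operations, and the pseudodimension bound then asks for $d\tau h\,\alpha^{-3}$ scenarios. There are also bounds in terms of the expected number of pieces into which an instance cuts the parameter space [15, Prop. E.15]. That number involves all parameter values at once, and an average time bound for each policy does not control it.

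We prove the following for the same search method as in [4] (Theorem 1).

| Hypothesis | Order of the number of scenarios |
|---|---|
| $d$ parameters, moment of order $q>1$ of the time | $d\tau h\,\alpha^{-2}$ |
| $d$ parameters, mean time | $d\tau h\,\alpha^{-2}\log(1/\alpha)$ |
| $d$ parameters, moment of order $q<1$ of the time | $d\tau h\,\alpha^{-1-1/q}$ |
| infinitely many parameters, mean $\kappa$ of (largest index read) × (time per step) | $\kappa h\,\alpha^{-2}\log(1/\alpha)\log(\kappa/\alpha)$ |

No method can improve any row. The first row contains the setting of [4], where the saving of logarithms could also be obtained by standard chaining. Our contribution is the sharp treatment of unbounded time and dimension. All rows follow from one inequality (Theorem 2), which assumes nothing beyond almost sure halting. It also yields a penalized method that competes with each policy at a rate determined by that policy's own use of resources.

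The proof sorts runs by the resources they use. Within each group it controls only the amount by which the sample can fall short of the expectation. This shortfall is at most the probability of the group, however complicated the group is, and applying the bound to both success and failure gives a two-sided estimate. The resulting sum has the form found by Berend and Kontorovich [5] for estimating a discrete distribution, and our penalty is analogous to the empirical bound in [6]. Summing over a fixed partition of the sample space is also a known device for empirical processes [16]. Here each policy has its own partition.

Section 2 describes the model and gives examples. Section 3 proves the upper bounds and Section 4 the lower bounds. An appendix proves a deviation lemma.

## 2 Preliminaries

An MDP $\mathcal M$ has a state space $S$ and an action space $A$, both Borel subsets of Euclidean spaces. It has an initial distribution $D$, transitions $P(\cdot|s,a)$, reward distributions $r(s)$ on $[0,R]$, and a discount factor $\gamma\in(0,1)$. Policies $\pi(\cdot;\theta)$ may be randomized, and are indexed by a Borel set $\Theta\subseteq\mathbb R^{\mathbb N}$. With $\rho_t$ the reward at time $t$, write
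$$V(\theta)=\mathbb E\sum_{t\ge0}\gamma^t\rho_t,\qquad \operatorname{Reg}(\theta)=\sup_{\theta'\in\Theta}V(\theta')-V(\theta).$$
The symbols $C,c$ denote positive absolute constants, and $C_q,c_q$ denote positive constants depending only on $q$. Their values may change from line to line.

A *machine* is a finite program with finitely many real registers, a random tape $\xi\in\mathbb R^{\mathbb N}$, and a positive integer pointer that starts at 1. Each of the following instructions has unit cost:

- apply $+,-,\times$ or $/$ to registers or real constants, or branch on a comparison;
- copy the next tape entry into a register;
- set the pointer to a constant, double it, or increment it;
- copy the coordinate of $\theta$ named by the pointer into a register;
- halt.

Inputs and outputs occupy designated registers, and the other registers start at zero. Division by zero counts as failure to halt. The bounded-time machines of [4] are of this kind, up to a constant factor in the operation count.

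**Definition 1.** *Let $\Xi$ be a distribution on tapes. A map $f$ from inputs to distributions on a set $\mathcal Y$ is* **$\Xi$-computable** *if there is a machine with outputs in $\mathcal Y$ that, for each input $u$ and for $\xi\sim\Xi$, halts almost surely with output distributed as $f(u)$.*

**Assumption H.** *For some $\Xi$, the maps $\pi(s;\theta)$, $P(\cdot|s,a)$ and $r(s)$ are $\Xi$-computable, by machines $\mathbb M_\pi,\mathbb M_P,\mathbb M_r$. Only $\mathbb M_\pi$ reads $\theta$.*

A *scenario* $x$ consists of $s_0\sim D$ and an independent tape for each call. Stage 0 of the simulation calls $\mathbb M_r$ to produce $\rho_0$. Stage $t\ge1$ calls $\mathbb M_\pi,\mathbb M_P,\mathbb M_r$ to produce $s_t$ and $\rho_t$. If a call fails to halt, all rewards not yet produced are defined to be zero. Given independent scenarios $x_1,\dots,x_n$, put
$$\hat V^H(\theta)=\frac1n\sum_{i=1}^n\sum_{t=0}^H\gamma^t\rho_t(\theta,x_i),\qquad \hat V=\hat V^\infty .$$
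An $\epsilon'$-*approximate maximizer* of a function attains its supremum to within $\epsilon'$. Selection rules are assumed measurable. The suprema below are suprema of jointly Borel functions, so they are universally measurable.

To measure resources we use the familiar representation of discounting by a random horizon [9]. Let $L$ be independent of $x$, with $\Pr(L\ge t)=\gamma^t$ for $t=0,1,\dots$. Then
$$h\,\mathbb E[\rho_L\mid x]=\sum_{t\ge0}\gamma^t\rho_t .\tag{1}$$
A *run* consists of stages $0,\dots,L$. Let $T_\theta$ be the number of instructions it executes, and let $N_\theta$ be the largest index of a coordinate of $\theta$ that it reads (1 if it reads none).

If stage $t$ costs $c_t$ instructions, then $\mathbb ET_\theta/h=(1-\gamma)\sum_t\gamma^t\mathbb Ec_t$. So $\mathbb ET_\theta\le\tau h$ says that the discounted average cost of a stage is at most $\tau$. If $q\ge1$ and $(\mathbb Ec_t^q)^{1/q}\le\tau$ for all $t$, Minkowski's inequality conditional on $L$ gives $(\mathbb ET_\theta^q)^{1/q}\le C_q\tau h$. The next two examples show how such conditions arise.

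- *A controlled population.* Let $S=\{0,1,\dots\}$ and $A=[0,1/2]$, and let $s_{t+1}$ be Poisson with mean $1+a_ts_t$. A machine can count the partial sums of unit exponentials that lie below this mean, at cost $O(1+s_{t+1})$. Every policy has $\mathbb Es_t\le\max(2,\mathbb Es_0)$, so the average cost is bounded when $\mathbb Es_0<\infty$.

  No bounded-time machine simulates these dynamics, for any $\Xi$. Suppose one did. For fixed $s$ and a fixed tape, its output would be piecewise rational in $a$, with at most $K$ pieces, where $K$ depends only on the time bound. For almost every tape the output is an integer at all rational $a$, so it takes at most $K$ values there. Hence $\sum_m\sup_{a\in A\cap\mathbb Q}P(m|s,a)\le K$. For $1\le m\le s/2$, the choice $a=(m-1)/s$ makes the $m$th term at least $c/\sqrt m$. This is a contradiction for large $s$.

- *Numerically computed dynamics with additive noise.* Let $s_{t+1}=F(s_t,a_t)+\zeta_t$, with $\zeta_t$ uniform on $[-\frac12,\frac12]^{d_S}$. Suppose $F$ is bounded and can be approximated to within $\eta$ in $O(\eta^{-1/p})$ operations, as with a differential equation solver of order $p$. For $\xi$ uniform on $[0,1)^{d_S}$, the vector $\lfloor F+\xi\rfloor-\xi+\frac12$, taken coordinatewise, has exactly the required law (compare [17]).

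  Refine the approximation with $\eta=1,\frac12,\frac14,\dots$ until the integer parts are certain, as in the series method [7]. Accuracy $\eta$ fails only if a coordinate of $F+\xi$ is within $2\eta$ of an integer, which has probability at most $4d_S\eta$. So the cost has a uniformly bounded moment of every order $q<p$.

Finally we define the quantity that replaces the pseudodimension. A halting run has *type* $(j,k)$ if $\lceil\log_2N_\theta\rceil=j$ and $\lceil\log_2T_\theta\rceil=k$. Let $p_{jk}(\theta)$ be the probability of this type, and put
$$\phi(p,a)=\min\{p,\sqrt{pa}\},\qquad \Phi_n(\theta)=\sum_{j,k\ge0}\phi\Big(p_{jk}(\theta),\frac{2^{j+k}}n\Big).$$
Each term lies between $p_{jk}/\sqrt n$ and $p_{jk}$. Thus $\Phi_n(\theta)\ge n^{-1/2}$, and $\Phi_n(\theta)\to0$ for each $\theta$ by dominated convergence.

## 3 Regret Bounds for Policy Classes Computable in Unbounded Time

**Theorem 1.** *Suppose Assumption H holds. Let $\alpha=\epsilon/(Rh)\in(0,1/2]$ and $H\ge\log_{1/\gamma}(2/\alpha)$, and let $\theta_n$ be an $\epsilon'$-approximate maximizer of $\hat V^H$. Then $\mathbb E\operatorname{Reg}(\theta_n)\le\epsilon+\epsilon'$ in each of the following cases.*

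*(a) For some $q>0$ and all $\theta$, we have $N_\theta\le d$ almost surely and $(\mathbb ET_\theta^q)^{1/q}\le\tau h$, and*
$$n\ge C_q\,d\tau h\cdot\begin{cases}\alpha^{-2}&q>1,\\ \alpha^{-2}\log(1/\alpha)&q=1,\\ \alpha^{-1-1/q}&q<1.\end{cases}$$

*(b) For all $\theta$ we have $\mathbb E[N_\theta T_\theta]\le\kappa h$, and*
$$n\ge C\kappa h\,\alpha^{-2}\log(1/\alpha)\log(\kappa/\alpha).$$

The hypotheses concern one policy at a time, under that policy's own state distribution. They allow a parameter chosen after seeing the scenarios to run for an arbitrarily long time on some of them.

We derive Theorem 1 from a result with no moment conditions. For its second part, attach an independent horizon $L_i$ to each $x_i$. Let $\tilde p_{jk}(\theta)$ be the fraction of these $n$ runs that have type $(j,k)$, and set
$$\tilde V(\theta)=\frac hn\sum_i\rho_{L_i}(\theta,x_i),\qquad \tilde\Phi_n(\theta)=\sum_{j,k}\phi\Big(\tilde p_{jk}(\theta),\frac{2^{j+k}}n\Big).$$

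**Theorem 2.** *Suppose Assumption H holds.*

*(i) There is a random variable $W\ge0$ with $\mathbb EW\le C/\sqrt n$ such that, simultaneously for all $\theta\in\Theta$,*
$$|\hat V(\theta)-V(\theta)|\le Rh\,\big(10\,\Phi_n(\theta)+W\big).$$

*(ii) If $\tilde\theta_n$ is an $\epsilon'$-approximate maximizer of $\tilde V-10Rh\,\tilde\Phi_n$, then*
$$\mathbb EV(\tilde\theta_n)\ge\sup_{\theta\in\Theta}\big\{V(\theta)-10Rh\,\Phi_n(\theta)\big\}-\frac{CRh}{\sqrt n}-\epsilon'.$$

By part (ii), the penalized method with $\epsilon'\to0$ has vanishing expected regret for every class satisfying Assumption H. It needs no prior knowledge of the running times.

The proof uses Warren's bound in the form of [10, Cor. 2.1]: $M\ge d$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(8e\Delta M/d)^d$ sign vectors in $\{-1,0,1\}^M$. It also uses the following relative deviation bound, proved in the appendix. The bound is in the spirit of [12], with a remainder small enough to sum over all types.

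**Lemma 1.** *Let $d,t$ be positive integers with $d\le2^t$. Suppose a class $\mathcal B$ of sets has at most $(2^{8t}m/d)^d$ membership patterns on any list of $m\ge d$ points. Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. Then*
$$\mathbb E\sup_{B\in\mathcal B}\left[|Q_n(B)-Q(B)|-10\sqrt{\frac{dt\max\{Q(B),Q_n(B)\}}n}\right]_+\le\frac{C2^{-t}}{\sqrt n}.$$

*Proof of Theorem 2.* We first bound deviations within one type. We then sum over types to obtain (i), and finally treat the penalty.

STEP 1. Let $U$ be uniform on $[0,1]$ and independent of $(x,L)$. Write $z=(x,L,U)$, let $Q$ be its law, and let $Q_n$ be the empirical measure of independent copies $z_i=(x_i,L_i,U_i)$. Define
$$Y_\theta(z)=\mathbf 1\{\rho_L(\theta,x)>RU\}.$$
For $b\in\{0,1\}$, let $B^b_{jk}(\theta)$ be the set of $z$ for which the run halts with type $(j,k)$ and $Y_\theta(z)=b$.

Fix $b,j,k$ and put $t_0=2^k$. Following [10], unfold the successive calls into one tree of instructions, and keep the nodes of depth less than $t_0$. There are fewer than $2^{t_0}$ of them. The tree does not depend on $z$ or $\theta$, and the path to a node determines both the pointer and the tape position. Delete every node that reads a coordinate of index above $2^j$, together with its descendants. The remaining nodes read at most
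$$d=\min\{2^j,2^{t_0}\}$$
distinct coordinates of $\theta$.

Now fix $z$. By induction on depth, at a node of depth $i$ each register is a quotient of polynomials of degree at most $2^i$ in those coordinates. The denominator is nonzero whenever $\theta$ reaches the node. Attach polynomials to nodes as follows:

- to a comparison of $f/f'$ with $g/g'$, attach $(fg'-gf')f'g'$;
- to a division, attach the numerator of the divisor;
- to a halt of $\mathbb M_r$ with output $f/f'$, attach $(f-RUf')f'$.

These are at most $2^{t_0}$ polynomials of degree at most $2^{t_0+1}$, and their signs determine whether $z\in B^b_{jk}(\theta)$. By Warren's bound, the class $\{B^b_{jk}(\theta):\theta\in\Theta\}$ has at most
$$(16e\,4^{t_0}m/d)^d\le(2^{8t_0}m/d)^d$$
patterns on $m\ge d$ points.

Apply Lemma 1 with $t=2^{j+k}/d$. This is an integer with $t\ge t_0$, so $d\le2^t$. Also $2^{j+k}=dt\le4^t$. Writing $W^b_{jk}$ for the supremum in the lemma, we get $\mathbb EW^b_{jk}\le C2^{-(j+k)/2}/\sqrt n$. Therefore
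$$W^*=\sum_{b,j,k}W^b_{jk}\quad\text{satisfies}\quad\mathbb EW^*\le C/\sqrt n.\tag{2}$$

STEP 2. Fix $\theta$, and abbreviate $B=B^b_{jk}(\theta)$, $p=p_{jk}(\theta)$ and $a=2^{j+k}/n$. We claim that
$$Q(B)-Q_n(B)\le10\,\phi(p,a)+W^b_{jk}.\tag{3}$$
This is trivial if $Q_n(B)>Q(B)$. Otherwise the maximum in Lemma 1 equals $Q(B)\le p$, so the left side is at most $10\sqrt{pa}+W^b_{jk}$. It is also at most $p$. This proves (3).

Almost sure halting gives $Q(Y_\theta=b)=\sum_{j,k}Q(B^b_{jk}(\theta))$. Disjointness gives $Q_n(Y_\theta=b)\ge\sum_{j,k}Q_n(B^b_{jk}(\theta))$, even if some sampled runs do not halt. Summing (3), we obtain
$$Q(Y_\theta=b)-Q_n(Y_\theta=b)\le10\,\Phi_n(\theta)+W^*.$$
The left sides for $b=0$ and $b=1$ are negatives of each other. Hence
$$|Q_n(Y_\theta=1)-Q(Y_\theta=1)|\le10\,\Phi_n(\theta)+W^*\quad\text{for all }\theta.\tag{4}$$
By (1), $Q(Y_\theta=1)=V(\theta)/(Rh)$, and integrating $Q_n(Y_\theta=1)$ over the $L_i$ and $U_i$ gives $\hat V(\theta)/(Rh)$. Integrate (4) in the same way. Jensen's inequality and (2) give (i), with $W=\mathbb E[W^*\mid x_1,\dots,x_n]$.

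STEP 3. Exchanging $Q$ and $Q_n$ in the proof of (3) gives
$$Q_n(B)-Q(B)\le10\,\phi(\tilde p_{jk}(\theta),a)+W^b_{jk}.$$
Every run with $Y_\theta=1$ halts. So we may sum over types with $b=1$ and integrate over the $U_i$, to get
$$\tilde V(\theta)-10Rh\,\tilde\Phi_n(\theta)\le V(\theta)+RhW'\quad\text{for all }\theta,$$
where $\mathbb EW'=\mathbb EW^*$. Apply this at $\tilde\theta_n$. For any fixed $\theta$,
$$V(\tilde\theta_n)\ge\tilde V(\theta)-10Rh\,\tilde\Phi_n(\theta)-\epsilon'-RhW'.$$
We have $\mathbb E\tilde V(\theta)=V(\theta)$. Since $\phi(\cdot,a)$ is concave, we also have $\mathbb E\tilde\Phi_n(\theta)\le\Phi_n(\theta)$. Taking expectations proves (ii). $\square$

To estimate $\Phi_n$, we may use any convenient partition of the runs. We adopt the convention $\phi(p,\infty)=p$.

**Lemma 2.** *Let countably many disjoint events $E_i$ have total probability one. Suppose $N_\theta\le d_i$ and $T_\theta\le t_i$ on $E_i$, where $d_i,t_i\in[1,\infty]$. Then*
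$$\Phi_n(\theta)\le4\sum_i\phi\big(\Pr(E_i),d_it_i/n\big).$$

*Proof.* Since $\phi$ is subadditive in its first argument, we can split each $p_{jk}$ among the $E_i$. The contribution of $E_i$ is at most $\Pr(E_i)$. The types occurring on $E_i$ have $2^j<2d_i$ and $2^k<2t_i$, so their values of $2^{j+k}$ sum to at most $16d_it_i$. By Cauchy–Schwarz, the contribution is also at most $4\sqrt{\Pr(E_i)d_it_i/n}$. $\square$

*Proof of Theorem 1.* We have $0\le\hat V-\hat V^H\le Rh\gamma^{H+1}\le\epsilon/2$. So $\theta_n$ is an $(\epsilon'+\epsilon/2)$-approximate maximizer of $\hat V$. Theorem 2(i) and $\Phi_n\ge n^{-1/2}$ give
$$\mathbb E\operatorname{Reg}(\theta_n)\le2\,\mathbb E\sup_\theta|\hat V-V|+\frac\epsilon2+\epsilon'\le CRh\sup_\theta\Phi_n(\theta)+\frac\epsilon2+\epsilon'.$$
It remains to show that $\Phi_n(\theta)\le c\alpha$ for every $\theta$. Below, $K$ is a sufficiently large absolute constant.

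(a) Put $w=\tau h\ge1$ and $I=\lceil q^{-1}\log_2(K/\alpha)\rceil$. Partition the runs into $E_0=\{T_\theta\le w\}$, the events $E_i=\{2^{i-1}w<T_\theta\le2^iw\}$ for $1\le i\le I$, and the remainder. By Markov's inequality the remainder has probability at most $\alpha/K$. The moment bound gives $\sum_{i=0}^I2^{iq}\Pr(E_i)\le1+2^q$. By Lemma 2 and Cauchy–Schwarz,
$$\frac{\Phi_n(\theta)}4\le\frac\alpha K+\sqrt{\frac{dw}n}\sum_{i=0}^I\sqrt{2^i\Pr(E_i)}\le\frac\alpha K+\left(\frac{(1+2^q)\,dw}n\sum_{i=0}^I2^{i(1-q)}\right)^{1/2}.$$
The last sum is at most $C_q$ for $q>1$, at most $C\log(1/\alpha)$ for $q=1$, and at most $C_q\alpha^{1-1/q}$ for $q<1$. This proves (a).

(b) For fixed $x$, the index $N_\theta$ is nondecreasing in $L$. Also $T_\theta\ge L+1$ and $\mathbb E(L+1)=h$. Chebyshev's association inequality gives $h\,\mathbb EN_\theta\le\mathbb E[N_\theta(L+1)]\le\kappa h$, so $1\le\mathbb EN_\theta\le\kappa$.

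Let $e_{jk}$ be the probability that $\lceil\log_2N_\theta\rceil=j$ and $\lceil\log_2\max(1,T_\theta/h)\rceil=k$. Then
$$\sum_{j,k}2^{j+k}e_{jk}\le4\,\mathbb E[N_\theta(1+T_\theta/h)]\le8\kappa.$$
Put $u=K\kappa/\alpha$. Apply Lemma 2, followed by Cauchy–Schwarz with weights $\kappa+2^{j+k}$:
$$\frac{\Phi_n(\theta)}4\le\frac{8\kappa}u+\sqrt{\frac hn}\sum_{2^{j+k}\le u}\sqrt{2^{j+k}e_{jk}}\le\frac{8\alpha}K+\left(\frac{9\kappa h}n\sum_{2^{j+k}\le u}\frac{2^{j+k}}{\kappa+2^{j+k}}\right)^{1/2}.$$
Each value of $j+k$ in the last sum arises from at most $1+\log_2u$ pairs. Splitting at $2^{j+k}=\kappa$ bounds the sum by
$$(1+\log_2u)\big(3+\log_2(u/\kappa)\big)\le C\log(\kappa/\alpha)\log(1/\alpha).$$
This proves (b). $\square$

## 4 A Policy Class Attaining the Bounds

We construct one deterministic simulator for which these bounds are sharp. As in the lower bounds of [4], a method knows the machines and sees $n$ initial states, and only the initial distribution varies. The construction uses the standard device of extracting binary digits from a real parameter (see [10]).

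**The example**

Let $\Theta=[0,1)^{\mathbb N}$ and $A=[0,1)$. A state is a tuple $(\ell,b,m,y,u)$, where $\ell,m\ge0$ and $b\ge1$ are integers, $y\in\{0,1\}$, and $u\in[0,1)$.

- The policy plays $\theta_\ell$ if $\ell\ge1$, and plays 0 otherwise. For $\ell\ge1$, it builds the pointer from the binary digits of $\ell$ in $O(1+\log\ell)$ operations.
- If $\ell\ge1$, the transition stores the action in $u$ and sets $\ell=0$. In every case it then repeats the update $u\leftarrow2u\bmod1$, $m\leftarrow m-1$ a total of $\min(b,m)$ times.
- The reward is $R$ if $m=0$ and $\lfloor2u\rfloor=y$, and is 0 otherwise.

Start from $(\ell,b,m,y,0)$ with $\ell,m\ge1$. The discounted return is $Rh\gamma^{\lceil m/b\rceil}$ if the $(m+1)$th binary digit of $\theta_\ell$ equals $y$, and is 0 otherwise.

Call $(\ell,m)$ a *question of level* $(j,k)$ if
$$\lceil\log_2\ell\rceil=j,\qquad \lceil h\rceil2^k\le m<\lceil h\rceil2^{k+1}.$$
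Different levels have disjoint sets of questions, and level $(j,k)$ has $M_{jk}\ge h2^{j+k-1}$ of them.

Let $\mu$ be any distribution on pairs $(j,k)$ of nonnegative integers with $j\le h2^k$. This restriction leaves a run enough time to write down the index it needs. Let $\mathcal D_\mu$ be the set of initial distributions of the following form. Draw $(j,k)\sim\mu$, draw a uniform question $(\ell,m)$ of that level, draw $y$ from an arbitrary distribution depending on the question, and start at $(\ell,2^{k+1},m,y,0)$. On a run of level $(j,k)$, every policy satisfies
$$N_\theta\le2^j,\qquad T_\theta\le C\big(j+2^k(L+1)\big)\le C2^k(h+L+1).\tag{5}$$
Thus $\mu$ prescribes the joint distribution of the index range and the budget for a stage. Put
$$\Psi_n(\mu)=\sum_{j,k}\phi\big(\mu_{jk},\,h2^{j+k}/n\big).$$

**Theorem 3.** *Let $\gamma\ge1/2$ and $n\ge1$, and let $\mu$ be as above. Every $D\in\mathcal D_\mu$ satisfies $\sup_\theta\Phi_n(\theta)\le C\Psi_n(\mu)$. Moreover,*
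$$\frac{Rh}{160}\,\Psi_n(\mu)\le\inf_{g_n}\sup_{D\in\mathcal D_\mu}\mathbb E\operatorname{Reg}\big(g_n(s^1,\dots,s^n)\big)\le CRh\,\Psi_n(\mu),$$
*where $s^1,\dots,s^n$ are independent draws from $D$, and the infimum is over all methods $g_n:S^n\to\Theta$, possibly randomized.*

So Theorem 2 is minimax sharp at every sample size and for every such distribution of resources, however heavy its tails.

*Proof.* Partition the runs by their level and by $i=\lfloor L/h\rfloor$. Since $\gamma^h\le e^{-1}$, each part has probability at most $\mu_{jk}e^{-i}$. Lemma 2 and (5) give
$$\Phi_n(\theta)\le4\sum_{i,j,k}\phi\Big(\mu_{jk}e^{-i},\frac{C(i+3)h2^{j+k}}n\Big)\le C\sum_{i\ge0}\sqrt{(i+3)e^{-i}}\;\Psi_n(\mu)\le C\Psi_n(\mu).$$
The upper bound on regret now follows from Theorem 2(i), by approximately maximizing $\hat V$.

For the lower bound we use Assouad's method [1]. Let $w_\nu$ be the probability of question $\nu$, and ignore questions of probability zero. Put $\beta_\nu=\frac12\min\{1,(nw_\nu)^{-1/2}\}$. Draw independent fair bits $\omega_\nu$, and let $D_\omega$ give question $\nu$ the label $y=\omega_\nu$ with probability $(1+\beta_\nu)/2$.

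Any finite collection of digits of $\theta$ can be prescribed. So the optimal value is the value of answering every question $\nu$ with $\omega_\nu$. Also $\gamma^{\lceil m/b\rceil}\ge\gamma^{h+1}\ge1/8$. If $\hat\omega_\nu$ denotes the digit with which the selected policy answers $\nu$, then
$$\operatorname{Reg}\ge\frac{Rh}8\sum_\nu w_\nu\beta_\nu\mathbf 1\{\hat\omega_\nu\ne\omega_\nu\}.$$
Fix all bits except $\omega_\nu$. The two possible laws of the sample have Kullback–Leibler divergence
$$nw_\nu\beta_\nu\ln\frac{1+\beta_\nu}{1-\beta_\nu}\le4nw_\nu\beta_\nu^2\le1.$$
By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. Hence $\Pr(\hat\omega_\nu\ne\omega_\nu)\ge(1-2^{-1/2})/2>1/7$. Averaged over $\omega$, the expected regret is therefore at least
$$\frac{Rh}{112}\sum_\nu\phi(w_\nu,1/n)=\frac{Rh}{112}\sum_{j,k}\phi(\mu_{jk},M_{jk}/n)\ge\frac{Rh}{112\sqrt2}\,\Psi_n(\mu).$$
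Since $112\sqrt2<160$, the proof is complete. $\square$

**Corollary 1.** *Let $\gamma\ge1/2$ and $\alpha\le1/1280$. In case (a) of Theorem 1 suppose $\tau\ge C_q(1+h^{-1}\log d)$, and in case (b) suppose $\kappa\ge C$. Then there is a $\mu$ such that every $D\in\mathcal D_\mu$ satisfies the resource hypothesis of that case, and the following holds. Any method with expected regret at most $\epsilon$ throughout $\mathcal D_\mu$ needs the sample size stated in Theorem 1, up to a factor $c_q$ in case (a) and $c$ in case (b).*

*Proof.* Put $\eta=160\alpha\le1/8$. By Theorem 3, such a method can exist only if $\Psi_n(\mu)\le\eta$. Let $I=\lfloor\log_2(1/\eta)\rfloor-2$, so that $I\ge1$ and $2^{-I}\ge4\eta$.

(a) Let $j=\lfloor\log_2d\rfloor$, let $2^{k_0}$ be the largest power of two not exceeding $c_q\tau$, and put $G=h2^{j+k_0}$. Thus $G$ is of order $d\tau h$. We take $\mu$ to be the law of $(j,k_0+J)$, for an integer variable $J\ge0$ with $\mathbb E2^{qJ}\le3$. For small enough $c_q$, (5) gives $(\mathbb ET_\theta^q)^{1/q}\le\tau h$. The condition on $\tau$ ensures that $k_0\ge0$ and $j\le h2^{k_0}$.

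- For $q>1$, take $J=0$. Then $\Psi_n=\min\{1,\sqrt{G/n}\}$, which forces $n\ge G\eta^{-2}$.
- For $q=1$, take $\Pr(J=i)=2^{-i}/I$ for $1\le i\le I$, and put the remaining mass at 0. Then $\Psi_n\ge\min\{2^{-I},\sqrt{IG/n}\}$, which forces $n\ge IG\eta^{-2}$.
- For $q<1$, take $J=\lfloor q^{-1}\log_2(1/\eta)\rfloor$ with probability $2\eta$, and $J=0$ otherwise. Then $\Psi_n\ge\min\{2\eta,\sqrt{\eta^{1-1/q}G/n}\}$, which forces $n\ge G\eta^{-1-1/q}$.

(b) Let $2^{k_0}\ge1$ be the largest power of two not exceeding $c\kappa$, and put $G=h2^{k_0}$. For $1\le i\le I$, spread mass $2^{-i}/I$ evenly over the pairs with $j\le k$ and $j+k=k_0+i$. There are at least $(k_0+i)/2$ such pairs. Put the remaining mass at $(0,0)$.

For small enough $c$, (5) gives $\mathbb E[N_\theta T_\theta]\le Ch(1+2^{k_0})\le\kappa h$. The terms with $i\ge I/2$ give
$$\Psi_n\ge\min\Big\{2^{-I-1},\ \tfrac14\sqrt{I(k_0+I)G/n}\Big\}.$$
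This forces $n\ge I(k_0+I)G/(16\eta^2)$, which has the required order. $\square$

## Appendix: Proof of Lemma 1

The proof combines symmetrization with Dudley's packing and chaining arguments [8]. Put $\lambda=\sqrt{50dt}$, and let $\|\cdot\|$ be the Euclidean norm.

STEP 1. Let $z_1,\dots,z_n$ be the sample. Let $z_1',\dots,z_n'$ be an independent copy, with expectation $\mathbb E'$. Define $v(B)\in\{-1,0,1\}^n$ by $v_i(B)=\mathbf 1_B(z_i)-\mathbf 1_B(z_i')$. By Jensen's inequality,
$$n|Q_n(B)-Q(B)|\le\mathbb E'\Big|\sum_iv_i(B)\Big|,\qquad \mathbb E'\|v(B)\|\le\sqrt{2n\max\{Q(B),Q_n(B)\}}.$$
Swapping $z_i$ and $z_i'$ negates $v_i(B)$ and preserves $\|v(B)\|$. Since $\lambda\sqrt2=10\sqrt{dt}$, it is enough to fix both samples and prove
$$\mathbb E_\sigma\max_{v\in\mathcal V}\big[|\langle\sigma,v\rangle|-\lambda\|v\|\big]_+\le C\sqrt n\,2^{-t}.\tag{6}$$
Here $\mathcal V=\{v(B):B\in\mathcal B\}$, and $\sigma$ is a vector of independent uniform signs.

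STEP 2. For $i\ge4t$, let $\mathcal V_i$ be a maximal subset of $\mathcal V$ whose members pairwise differ in more than $n2^{-i}$ coordinates. We claim that
$$\ln|\mathcal V_i|\le6di.\tag{7}$$
Write $M=|\mathcal V_i|$ and $y=(\ln M)/d$. We may assume $y\ge1$. Sample $m=\lceil2^{i+1}\ln M\rceil$ coordinates uniformly with replacement, and note that $d\le m\le2^{i+2}dy$. A given pair of members agrees on all sampled coordinates with probability at most $M^{-2}$. So some choice of $m$ coordinates separates all pairs.

These coordinates involve $2m$ sample points, so $M\le(2^{8t}\cdot2m/d)^d$. Thus $e^y\le2^{8t+i+3}y$. Using $y\le e^{y/2}$ and $8t+i+3\le4i$, we get $y\le8i\ln2$, which proves (7).

STEP 3. For each $v\in\mathcal V$, choose $v^{(i)}\in\mathcal V_i$ differing from $v$ in at most $n2^{-i}$ coordinates. Then $\|v-v^{(i)}\|\le2\sqrt{n2^{-i}}$, and $v^{(i)}=v$ once $2^i>n$. With $w=v^{(4t)}$,
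$$|\langle\sigma,v\rangle|-\lambda\|v\|\le\big(|\langle\sigma,w\rangle|-\lambda\|w\|\big)+\lambda\|v-w\|+\sum_{i\ge4t}|\langle\sigma,v^{(i+1)}-v^{(i)}\rangle|.$$
We bound the three terms in turn.

For fixed $w$, Hoeffding's inequality gives
$$\mathbb E_\sigma\big[|\langle\sigma,w\rangle|-\lambda\|w\|\big]_+\le\|w\|\int_\lambda^\infty2e^{-u^2/2}\,du\le2\sqrt n\,e^{-25dt}.$$
By (7) there are at most $e^{24dt}$ choices of $w$. So the first term contributes at most $2\sqrt n\,e^{-dt}$.

The second term is at most $2\lambda\sqrt n\,4^{-t}$.

In the third term, the increments at level $i$ have norm at most $4\sqrt{n2^{-i}}$, and by (7) they take at most $e^{18di}$ values. For $M$ vectors $u$ of norm at most $r$, the standard sub-Gaussian maximal inequality gives $\mathbb E\max_u|\langle\sigma,u\rangle|\le r\sqrt{2\ln(2M)}$. So the third term contributes at most
$$C\sum_{i\ge4t}\sqrt{ndi\,2^{-i}}\le C\sqrt{ndt}\,4^{-t}.$$
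Finally, $d\le2^t$ implies $\sqrt{dt}\le2^t$. Each of the three contributions is therefore at most $C\sqrt n\,2^{-t}$, which proves (6). $\square$
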